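# Phase transitions of dynamic weights in parallel matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor completion method TMac of Xu, Hao, Yin and Su fits a low-rank matrix to every unfolding of an $N$-way tensor and averages the fits. Its dynamic version weights each mode by the reciprocal of its fitting error. We ask when this rule leads to the right tensor, and we prove two sharp transitions in the sample ratio $p$ for the whole run from the zero-filled data.

First, suppose that $s$ modes are exactly low-rank and the others only approximately. Then the rule recovers the tensor exactly for $p>\kappa/(s+\kappa)$ and fails below this value, where $\kappa\in[\sqrt{N-s},N-s]$ is explicit. Second, suppose that all modes are exactly low-rank but a positive fraction of the fibers along one mode is missing. Then the transition is reversed. Recovery is exact for $p<1-1/N$, while for $p>1-1/N$ the iterates converge to a wrong tensor, although fixed weights succeed. Neither threshold tends to zero as the tensor grows. We also give an entrywise rule that has neither threshold.

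## 1. Introduction

Low-rank tensor completion recovers a multiway array from some of its entries, using the fact that its unfoldings are close to low-rank matrices. The unfoldings are seldom equally close. A hyperspectral image, for example, is usually far more compressible along its spectral mode than along its spatial modes. A method that combines the modes must therefore decide how much to trust each one.

TMac [1] fills in the missing entries with a weighted average of low-rank fits to all unfoldings. Its authors propose to reset the weights at every iteration, in inverse proportion to the errors on the observed entries. Their convergence theorem covers only fixed weights. In their experiments the dynamic rule helps at the larger sample ratios, and they advise against it when samples are few or whole fibers are missing.

When does the dynamic rule recover the tensor? One might expect a mode that can fit the data exactly to take all the weight eventually. However, a poor mode receives weight proportional to the current error of the good ones. It therefore injects an error of the same order as the one being removed, and the sample ratio decides which effect is larger. Winning this contest is not always desirable, because a mode can fit the data perfectly without seeing its own missing fibers. We determine the outcome in both situations.

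### 1.1. Notation

Tensors belong to $\mathbb R^{I_1\times\cdots\times I_N}$, where $N\ge3$, and $J=\prod_nI_n$. The mode-$n$ unfolding of $\mathcal X$ is $\mathbf X_{(n)}$, and $\mathrm{fold}_n$ reverses the unfolding. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. For an orthogonal projector $P$, let $P^\perp=\mathrm{Id}-P$. The tangent projector at a matrix $\mathbf L$ with compact SVD $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ is
$$T_{\mathbf L}\mathbf Z=\mathbf Z-(\mathbf I-\mathbf U\mathbf U^\top)\mathbf Z(\mathbf I-\mathbf V\mathbf V^\top).$$

Let $\mathcal M$ be the unknown tensor and $r_1,\dots,r_N$ the ranks given to the algorithm. Let $\mathbf U_n\boldsymbol\Sigma_n\mathbf V_n^\top$ be a rank-$r_n$ truncated SVD of $\mathbf M_{(n)}$, and let $\mathcal L_n$ be its folding. The *tail* of mode $n$ is $\mathcal R_n=\mathcal M-\mathcal L_n$, and $\epsilon_n=\|\mathcal R_n\|$.

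The projector $P_n$ applies $\mathbf U_n\mathbf U_n^\top$ to all mode-$n$ fibers. The projector $T_n$ is the tangent projector at $\mathcal L_n$ in the mode-$n$ unfolding. The $P_n$ commute, and
$$\mathcal R_n=P_n^\perp\mathcal M,\qquad P_n\preceq T_n,\qquad T_n\mathcal R_n=0.$$

### 1.2. Problem formulation

We observe $\mathcal B=P_\Omega\mathcal M$, where $P_\Omega$ zeros the entries outside $\Omega$. One iteration of TMac with fixed ranks is
$$\mathbf X_n^{k+1}=\mathbf Z^k_{(n)}(\mathbf Y_n^k)^\top,\qquad \mathbf Y_n^{k+1}=(\mathbf X_n^{k+1})^\dagger\mathbf Z^k_{(n)},\qquad \mathcal W_n^{k+1}=\mathrm{fold}_n(\mathbf X_n^{k+1}\mathbf Y_n^{k+1}),\tag{1}$$
$$\widehat{\mathcal M}^{k+1}=\sum_n\alpha_n^k\mathcal W_n^{k+1},\qquad \mathcal Z^{k+1}=\mathcal B+P_\Omega^\perp\widehat{\mathcal M}^{k+1}.\tag{2}$$
The estimate is $\widehat{\mathcal M}^k$. The *dynamic weights* of [1, Section 5.1] are $\alpha_n^0=1/N$ and
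$$\alpha_n^k=\frac{1/f_n^k}{\sum_m1/f_m^k},\qquad f_n^k=\|P_\Omega\mathcal W_n^k-\mathcal B\|\qquad(k\ge1).\tag{3}$$
If some fits vanish, those modes share the weight equally. We start from $\widehat{\mathcal M}^0=0$ and $\mathcal Z^0=\mathcal B$, with $\mathbf X_n^0\mathbf Y_n^0$ a rank-$r_n$ truncated SVD of $\mathbf B_{(n)}$.

Throughout, we assume
$$\|\mathcal M\|=1,\qquad\|\mathcal M\|_\infty\le\mu/\sqrt J,\qquad\sigma_{r_n}(\mathbf M_{(n)})\ge\sigma\quad\text{for all }n.\tag{4}$$
In particular, $r_n\le\sigma^{-2}$ and $\mu\ge1$. The dimensions enter only through
$$\theta=\frac{\mu^2\log J}{\min_nI_n}.$$
For cubic Gaussian tensors of fixed rank, generated as in [1], $\mu$ is polylogarithmic with high probability, so $\theta\to0$ as the size grows.

The set $\Omega$ is drawn in two stages. Each mode-1 fiber is *kept* independently with probability $q\in(0,1]$. Each entry of a kept fiber is then observed independently with probability $p\in(0,1)$. Uniform sampling is the case $q=1$. Let $\Pi$ be the projector onto the kept fibers, and put $\rho=1-p$ and $\bar q=1-q$.

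Constants, including those in $O(\cdot)$, depend only on $N,\sigma,p,q$, the margin $\gamma$ below, and any fixed weights. They never depend on $k$ or on the dimensions. An $O(\cdot)$ term that is a tensor is bounded in Frobenius norm.

### 1.3. Related work

For fixed positive weights, [1, Theorem 4.1] shows that limit points of TMac satisfy the KKT conditions, following the analysis of LMaFit in [2]. Other algorithms are known to recover low-rank tensors from far fewer entries than we use; see, for example, [3]. Such guarantees assume correct ranks and uniform sampling, and they do not concern weights. The latent norm of Tomioka and Suzuki [4] adapts to an unknown low-rank mode in a convex denoising problem. We know of no earlier recovery or failure theorem for (3).

Reciprocal-error weights go back to Weiszfeld's iteration for the geometric median and are the basis of iteratively reweighted least squares [5, 6]. In Kuhn's analysis [5], the behavior at a data point is decided by the length of a sum of unit vectors. Our quantity $\kappa$ is the analogue of that length. Rule (3) differs in that it measures errors on $\Omega$ and acts off $\Omega$, which brings in the sample ratio.

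Two of our tools are standard. The sampling estimates are of the kind introduced by Candès and Recht [7]. Linearizing a low-rank iteration on the tangent space is used for hard thresholding in [8], among other places.

### 1.4. Organization

Section 2 states the two phase transitions. Section 3 linearizes the update (1) and gives the entrywise rule. Section 4 contains the proofs, and Section 5 discusses their scope.

## 2. Phase transitions

### 2.1. Modes of unequal quality

Let $\Gamma$ be a set of $s$ accurate modes, where $1\le s<N$. The algorithm does not know $\Gamma$. Assume
$$\epsilon_n\le\zeta\le\epsilon^2\quad(n\in\Gamma),\qquad\sigma\epsilon\le\epsilon_n\le\epsilon\quad(n\notin\Gamma),\tag{5}$$
and define
$$\kappa=\Big\|\sum_{n\notin\Gamma}\frac{\mathcal R_n}{\epsilon_n}\Big\|,\qquad p_*=\frac{\kappa}{s+\kappa}.$$
Since $\langle\mathcal R_m,\mathcal R_n\rangle=\|P_m^\perp P_n^\perp\mathcal M\|^2\ge0$, we have $\sqrt{N-s}\le\kappa\le N-s$.

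**Theorem 2.1.** *Let $q=1$ and $\gamma>0$. There are $\epsilon_0,c,C>0$ and $\lambda<1$ such that, if (4) and (5) hold with $\epsilon\le\epsilon_0$ and $\theta\le\epsilon^8$, then with probability at least $1-1/J$ the following hold for all $k$.*

*(a) If $p\ge p_*+\gamma$, the dynamic weights give $\|\widehat{\mathcal M}^k-\mathcal M\|\le C(\lambda^k+\zeta)$.*

*(b) If $p\le p_*-\gamma$, the dynamic weights give $\|\widehat{\mathcal M}^k-\mathcal M\|\ge c\epsilon$.*

*(c) On either side of $p_*$, the fixed weights $1/N$ give $\|\widehat{\mathcal M}^k-\mathcal M\|\ge c\epsilon$.*

Above $p_*$ the method attains the accuracy of its best modes, and recovery is exact if $\zeta=0$. Below $p_*$ it is held to the accuracy of its worst modes.

We always have $p_*\le(N-s)/N$, with equality when the tails are parallel. Thus it suffices that *the fraction of observed entries exceed the fraction of inaccurate modes*. With one inaccurate mode, the threshold is $1/N$ for every tensor in this class. For a 3-way tensor with one accurate mode, it lies between $2-\sqrt2\approx0.586$ and $2/3$.

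### 2.2. Missing fibers

Now let all ranks be correct, and let $q<1$. This models dead pixels in a hyperspectral image. Define
$$b(x)=\frac{(N-1)x}{qx+\bar q+(N-1)x},\qquad\Psi(x,x')=\rho\,\frac{x+t}{1+t}\quad\text{with}\quad t=(N-1)x'\,\frac{qx+\bar q}{qx'+\bar q}.$$
Set $x_0=1$, $x_1=\rho$, $x_{k+1}=\Psi(x_k,x_{k-1})$, and
$$v=\prod_{k\ge1}\big(1-q\,b(x_{k-1})(1-x_k)\big).\tag{6}$$

**Theorem 2.2.** *Let $q<1$, and assume (4) with $\epsilon_n=0$ for all $n$. There are $C>0$ and $\lambda<1$, and for every $\delta>0$ there is $\theta_0>0$, such that for $\theta\le\theta_0$ the following hold with probability at least $1-1/J$.*

*(a) If $p<1-1/N$, the dynamic weights give $\|\widehat{\mathcal M}^k-\mathcal M\|\le C\lambda^k$ for all $k$.*

*(b) If $p>1-1/N$, then $v>0$ and the dynamic weights tend to $(1,0,\dots,0)$. The estimates converge to a tensor that equals $\mathcal M$ on the kept fibers and lies within $\delta$ of $\mathcal M-v\,\Pi^\perp\mathcal M$.*

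*(c) For every $p$, any given fixed positive weights yield $\|\widehat{\mathcal M}^k-\mathcal M\|\le C\lambda^k$ for all $k$.*

In (b) the final error is $v\sqrt{\bar q}+O(\delta)$, so observing more entries destroys recovery. For example, take a large 3-way tensor with $q=0.9$. At $p=0.6$ it is recovered exactly. At $p=0.9$, formula (6) gives $v\approx0.11$, and the missing fibers come out about 11% too small.

This failure passes a stopping test of [1] at every tolerance, because the weighted fit $\sum_n\alpha_n^kf_n^{k+1}$ tends to zero.

## 3. Algorithm

### 3.1. One sweep of alternating minimization

If $\mathbf W=\mathbf X\mathbf Y$ has rank $r$, the update (1) replaces it by the projection $\mathbf W^+$ of $\mathbf Z$ onto the column space of $\mathbf Z\mathbf W^\top$. To first order, this is a tangent projection.

**Lemma 3.1.** *Let $\mathbf L,\mathbf W$ have rank $r=O(1)$ and norm $O(1)$, with $\sigma_r(\mathbf L\mathbf W^\top)$ bounded below by a positive constant. Let $\vartheta\le1$ be the operator distance between the projectors onto their row spaces. If $\mathbf Z=\mathbf L+\mathbf G$ and $g=\|\mathbf G\|_2$ is small enough, then $\mathbf W^+$ has rank $r$ and*
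$$\mathbf W^+=T_{\mathbf L}\mathbf Z+O\big(g(g+\vartheta)\big)=\mathbf L+O(g).$$

*Proof.* Write $\mathbf L=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, and let $\hat{\mathbf V}$ be an orthonormal basis of the row space of $\mathbf W$. By hypothesis, $\boldsymbol\Sigma$, $\mathbf V^\top\hat{\mathbf V}$ and $\mathbf A=\mathbf U^\top\mathbf Z\hat{\mathbf V}=\boldsymbol\Sigma\mathbf V^\top\hat{\mathbf V}+O(g)$ have bounded inverses. The column space of $\mathbf Z\hat{\mathbf V}$ is that of $\mathbf U+\mathbf H$, where
$$\mathbf H=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf G\hat{\mathbf V}\mathbf A^{-1}=O(g).$$
Its projector is $\mathbf U\mathbf U^\top+\mathbf H\mathbf U^\top+\mathbf U\mathbf H^\top+O(g^2)$. Since $\mathbf H^\top\mathbf L=0$,
$$\mathbf W^+=\mathbf U\mathbf U^\top\mathbf Z+(\mathbf I-\mathbf U\mathbf U^\top)\mathbf G\hat{\mathbf V}(\mathbf V^\top\hat{\mathbf V})^{-1}\mathbf V^\top+O(g^2).$$
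Finally, $\hat{\mathbf V}(\mathbf V^\top\hat{\mathbf V})^{-1}-\mathbf V=(\mathbf I-\mathbf V\mathbf V^\top)\hat{\mathbf V}(\mathbf V^\top\hat{\mathbf V})^{-1}=O(\vartheta)$. All remainders have rank $O(1)$, so their Frobenius and operator norms are comparable. ∎

We also need a standard perturbation bound. If $\mathbf L,\mathbf W$ have rank $r$ and $\sigma_r(\mathbf L)$ is bounded below, then their column projectors differ by $O(\|\mathbf W-\mathbf L\|)$, and so do their row projectors. Hence
$$\|T_{\mathbf W}-T_{\mathbf L}\|_2=O(\|\mathbf W-\mathbf L\|),\qquad T_{\mathbf L}^\perp\mathbf W=O(\|\mathbf W-\mathbf L\|^2).\tag{7}$$
For the second bound, write $T_{\mathbf L}^\perp\mathbf W=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf W\mathbf W^\dagger\cdot(\mathbf W-\mathbf L)(\mathbf I-\mathbf V\mathbf V^\top)$.

### 3.2. An entrywise weighting scheme

Both thresholds come from the rule, and a single change removes them. At each entry, consider only the modes whose fiber through that entry contains an observation. Among these, choose a mode $n$ with the smallest $f_n^k$, and copy the entry of $\widehat{\mathcal M}^k$ from $\mathcal W_n^k$. If there is no such mode, choose any.

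**Proposition 3.2.** *Fix any $p\in(0,1)$. With probability at least $1-2/J$, the entrywise scheme satisfies the error bound of Theorem 2.1(a) in the setting of that theorem, and the error bound of Theorem 2.2(a) in the setting of that theorem.*

The proof is given at the end of Section 4.

## 4. Convergence analysis

Write $\mathcal D_n^k=\mathcal W_n^k-\mathcal M$ and $\mathcal D^k=\widehat{\mathcal M}^k-\mathcal M$, so that $\mathcal Z^k=\mathcal M+P_\Omega^\perp\mathcal D^k$.

We repeatedly use the following *comparison principle*. Suppose that nonnegative vectors satisfy $\mathbf w_{k+1}\le\mathbf A'\mathbf w_k+O(\zeta)$ entrywise, where $\mathbf A'$ is nonnegative and close enough to a matrix of spectral radius below one. Then $\|\mathbf w_k\|\le C(\lambda^{k-K}\|\mathbf w_K\|+\zeta)$ for $k\ge K$, with $\lambda<1$.

All the randomness is contained in the next lemma. Put $\nu=\mu^2/\min_nI_n$, and let $T_0$ be the projector onto $\mathbb R\mathcal M$.

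**Lemma 4.1.** *If $\theta\le1$, there is $\eta=O(\sqrt\theta)$ such that, with probability at least $1-1/J$:*

*(i) every unfolding of $(P_\Omega-p\Pi)\mathcal M$, and every unfolding of $(\Pi-q)\mathcal M$ except the first, has operator norm at most $\eta$;*

*(ii) $\|T_m(P_\Omega-p\Pi)T_n\|_2\le\eta$ for $0\le m,n\le N$;*

*(iii) $\|T_m(\Pi-q)T_n\|_2\le\eta$ for $2\le m,n\le N$.*

*The list in (ii) may include one more projector, determined by $\Pi$, whose diagonal entries are $O(\nu)$ whenever (iii) holds.*

*Proof.* We use the matrix Bernstein inequality [9, Theorem 1.6]. Let $\mathbf S_j$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf S_j\|_2\le R$, and suppose that $\sum_j\mathbb E\mathbf S_j\mathbf S_j^\top$ and $\sum_j\mathbb E\mathbf S_j^\top\mathbf S_j$ have operator norm at most $V$. Then
$$\Pr\Big(\Big\|\sum_j\mathbf S_j\Big\|_2\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$
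It suffices to check that $R,V=O(\nu)$ in each case. For $P_\Omega-p\Pi$ we condition on $\Pi$.

In (i), the summands are single entries or single mode-1 fibers, of norm at most $\mu\sqrt{I_1/J}\le\nu$. The variance matrices are block diagonal. Their blocks have trace at most $\mu^2/I_n$ or $\mu^2I_n/J$ for entries, and at most $\mu^2/I_n$ or $\mu^2I_1I_n/J$ for fibers. These are at most $\nu$ because $N\ge3$.

In (ii) and (iii), the sum is $\sum_j\xi_jT_mE_jT_n$, where $|\xi_j|\le1$ and the $E_j$ project onto distinct entries or fibers. Thus $R$ and $V$ are bounded by the largest of the norms $\|E_jT_mE_j\|_2$ and $\|E_jT_nE_j\|_2$. By (4), the rows of $\mathbf U_n$ and $\mathbf V_n$ have squared norms at most $\mu^2/(\sigma^2I_n)$ and $\mu^2I_n/(\sigma^2J)$, respectively. Also $T_n\preceq\mathbf U_n\mathbf U_n^\top\otimes\mathbf I+\mathbf I\otimes\mathbf V_n\mathbf V_n^\top$. Hence $\|E_jT_nE_j\|_2\le2\nu/\sigma^2$ for an entry, and also for a mode-1 fiber if $n\ge2$. The diagonal of $T_0$ is at most $\mu^2/J$. ∎

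From now on we work on this event.

### 4.1. Modes of unequal quality

In this subsection $q=1$, (5) holds, and $\eta=O(\epsilon^4)$. Let $h_0=1$ and $h_k=\sum_m\alpha_m^{k-1}\|\mathcal D_m^k\|$ for $k\ge1$.

**Lemma 4.2.** *For small $\epsilon$ and any sequence of weights in the simplex,*
$$\mathcal D_n^{k+1}=-\mathcal R_n+\rho\,T_n\mathcal D^k+O(\epsilon^2)\qquad(k\ge0),\tag{8}$$
$$f_n^k=\sqrt p\,\|\mathcal D_n^k\|+O(\epsilon^2)\qquad(k\ge1).\tag{9}$$
*For $n\in\Gamma$, the remainder in (8) is also $O(\epsilon h_k+\zeta)$. For every $n$, the remainder in (9) is also $O(\epsilon\|\mathcal D_n^k\|+\zeta)$.*

*Proof.* Let $t_k=1-\rho^k$. We show by induction that, for $k\ge1$, the tensor $\mathcal W_n^k$ has mode-$n$ rank $r_n$ and $\|\mathcal W_n^k-t_k\mathcal M\|\le2\epsilon/p$. By (7), this implies $T_n^\perp\mathcal W_n^k=O(\epsilon^2)$.

We have
$$\mathcal Z^k=t_{k+1}\mathcal M+(1-t_k)(P_\Omega-p)\mathcal M+P_\Omega^\perp(\widehat{\mathcal M}^k-t_k\mathcal M).$$
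By (i), the mode-$n$ unfolding of $\mathcal Z^k-t_{k+1}\mathcal L_n$ has operator norm $O(\epsilon)$. For $k=0$ this also gives $\mathcal W_n^0=p\mathcal L_n+O(\epsilon)$. So Lemma 3.1 applies with $\vartheta=O(\epsilon)$. Together with (ii), it yields
$$\mathcal W_n^{k+1}=T_n\mathcal Z^k+O(\epsilon^2)=T_n(p\mathcal M+\rho\widehat{\mathcal M}^k)+O(\epsilon^2).$$
This is (8). It also gives
$$\mathcal W_n^{k+1}-t_{k+1}\mathcal M=\rho T_n(\widehat{\mathcal M}^k-t_k\mathcal M)-t_{k+1}\mathcal R_n+O(\epsilon^2).$$
The right side has norm at most $2\rho\epsilon/p+2\epsilon=2\epsilon/p$, which closes the induction.

For $\mathcal D'=T_n\mathcal W_n^k-\mathcal M$, (ii) gives $\|P_\Omega\mathcal D'\|^2=p\|\mathcal D'\|^2+O(\epsilon^4)$. Since $\mathcal D'=\mathcal D_n^k+O(\epsilon^2)$, (9) follows.

We turn to the sharper remainders. If $m\notin\Gamma$, then $\|\mathcal D_m^k\|\ge\epsilon_m\ge\sigma\epsilon$ by the Eckart–Young theorem. If $m\in\Gamma$, applying (7) at $\mathcal L_m$ and at $t_k\mathcal L_m$ gives
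$$\|T_m^\perp\mathcal D_m^k\|\le\zeta+C\min\{\epsilon,\|\mathcal D_m^k\|+\zeta\}^2=O(\epsilon\|\mathcal D_m^k\|+\zeta).$$
In both cases we obtain the sharper form of (9), using (ii), and also
$$T_n(P_\Omega-p)\mathcal D_m^k=O(\epsilon\|\mathcal D_m^k\|+\zeta).\tag{10}$$

Finally, let $n\in\Gamma$. If $h_k\ge\epsilon$, the sharper form of (8) is already proved. Otherwise apply Lemma 3.1 at $\mathcal L_n$, with perturbation $\mathcal R_n+P_\Omega^\perp\mathcal D^k$ of norm at most $\zeta+h_k\le2\epsilon$, and use (10). ∎

**Proof of Theorem 2.1.** (a) The hypothesis gives $\rho(1+\kappa/s)\le1-\gamma$. Put $g_k=\|\mathcal D^k\|$ and $y_k=\max_{m\in\Gamma}\|\mathcal D_m^k\|$. For $n\notin\Gamma$ and $k\ge1$, Lemma 4.2 gives
$$\alpha_n^k\le\frac{\max_{m\in\Gamma}f_m^k}{s\,f_n^k}\le\frac{(1+C\epsilon)y_k+C\zeta}{s\,\epsilon_n}.$$
Hence $\alpha_n^k\epsilon^2=O(\epsilon y_k+\zeta)$. The tails have nonnegative inner products, so also
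$$\Big\|\sum_{n\notin\Gamma}\alpha_n^k\mathcal R_n\Big\|\le\frac\kappa s\,y_k+O(\epsilon y_k+\zeta).$$
Insert these bounds into (8), using the sharper remainder on $\Gamma$. We obtain
$$\begin{pmatrix}g_{k+1}\\y_{k+1}\\h_{k+1}\end{pmatrix}\le\left[\begin{pmatrix}\rho&\kappa/s&0\\\rho&0&0\\\rho&N&0\end{pmatrix}+O(\epsilon)\right]\begin{pmatrix}g_k\\y_k\\h_k\end{pmatrix}+O(\zeta).$$
The spectral radius of the displayed matrix is the positive root of $z^2=\rho z+\rho\kappa/s$. It is below one, uniformly over the compact set of admissible $(\kappa,s)$. The comparison principle proves (a).

(b) We first solve (8) up to $O(\epsilon^2)$ for arbitrary weights. For $S\subseteq\Gamma^c$, let
$$\mathcal M_S=\prod_{n\in S}P_n^\perp\prod_{n\in\Gamma^c\setminus S}P_n\,\mathcal M.$$
These tensors are orthogonal and sum to $\mathcal M$. For $n\notin\Gamma$, we have $\mathcal R_n=\sum_{S\ni n}\mathcal M_S$. We claim that
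$$T_n\mathcal M_S=\mathbf 1_{n\notin S}\,\mathcal M_S+O(\epsilon^2).\tag{11}$$
If $n\notin S$, then $\|T_n^\perp\mathcal M_S\|\le\|P_n^\perp\mathcal M_S\|\le\zeta$. If $S$ contains $n$ and another mode $m$, then
$$\|T_n\mathcal M_S\|=\|(\mathcal M_S)_{(n)}\mathbf V_n\|=\|(\mathcal M_S)_{(n)}(\mathcal R_m)_{(n)}^\top\mathbf U_n\boldsymbol\Sigma_n^{-1}\|\le\epsilon^2/\sigma.$$
The case $S=\{n\}$ now follows from $T_n\mathcal R_n=0$. This proves (11).

Write $\alpha^k(S)=\sum_{n\in S}\alpha_n^k$, and define $e_S^k\in[0,1]$ by
$$e_S^0=1,\qquad e_S^{k+1}=\alpha^k(S)+\rho\big(1-\alpha^k(S)\big)e_S^k.\tag{12}$$
The operator $\rho\sum_n\alpha_n^kT_n$ has norm at most $\rho$, so remainders do not accumulate. Thus (8) and (11) give, uniformly in $k$,
$$\mathcal D^k=-\sum_Se_S^k\mathcal M_S+O(\epsilon^2),\qquad\mathcal D_n^{k+1}=-\sum_{S\ni n}\mathcal M_S-\rho\sum_{S\not\ni n}e_S^k\mathcal M_S+O(\epsilon^2).\tag{13}$$
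Let $u_k=\rho\|\sum_Se_S^k\mathcal M_S\|$. Up to $O(\epsilon^2)$, the number $f_n^{k+1}/\sqrt p$ equals $u_k$ for $n\in\Gamma$. For $n\notin\Gamma$ it lies between $\max\{u_k,\epsilon_n\}$ and $u_k+\epsilon_n$.

Now use the hypothesis, which gives $\rho(1+\kappa/s)\ge1+\gamma$. Put $w_S=\sum_{n\in S}\epsilon/\epsilon_n\le N/\sigma$. For a small constant $\tau>0$, we prove by induction that
$$e_S^k\ge\tau w_S\quad(S\subseteq\Gamma^c),\qquad\alpha_n^k\ge\frac{\tau\rho\kappa}{s(1+\gamma)}\,\frac\epsilon{\epsilon_n}\quad(n\notin\Gamma).\tag{14}$$
Both bounds hold at $k=0$. Suppose they hold at $k$. The right side of (12) increases with $\alpha^k(S)$ and with $e_S^k$, so
$$e_S^{k+1}\ge\tau w_S\Big(\frac{\rho\kappa}{s(1+\gamma)}+\rho\,(1-O(\tau))\Big)\ge\tau w_S.$$
Also $u_k\ge\rho\tau\|\sum_Sw_S\mathcal M_S\|=\rho\tau\kappa\epsilon$. The remainders in the fits are therefore relative errors of size $O(\epsilon/\tau)$.

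If $u_k\le\sqrt\tau\,\epsilon$, then (3) gives
$$\alpha_n^{k+1}=\frac{u_k}{s\epsilon_n}\big(1+O(\sqrt\tau+\epsilon/\tau)\big).$$
Otherwise it gives $\alpha_n^{k+1}\ge u_k/(2N(u_k+\epsilon))\ge\sqrt\tau/(4N)$. Choose $\tau$ small and then $\epsilon_0$ small. In both cases (14) holds at $k+1$. By (13), $\|\mathcal D^k\|\ge\tau\kappa\epsilon-O(\epsilon^2)\ge\tau\epsilon/2$ for all $k$.

(c) With equal weights, (12) gives $e_S^k\ge|S|/N$. By (13),
$$\|\mathcal D^k\|\ge\frac1N\Big\|\sum_{n\notin\Gamma}\mathcal R_n\Big\|-O(\epsilon^2)\ge\frac{\sigma\epsilon}{2N}.\qquad∎$$

### 4.2. Missing fibers

In this subsection $q<1$ and all tails vanish. Put $\Lambda=\mathrm{Id}-p\Pi$.

The projector $\Pi$ selects columns of the first unfolding, so it commutes with $P_1$. Suppose that the first unfolding of $\mathcal Y$ has its rows in the row space of $\mathbf M_{(1)}$. Then $P_2\mathcal Y=\mathcal Y$, and for small $\theta$, (iii) gives
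$$\|\Pi\mathcal Y\|^2\ge\tfrac q2\|\mathcal Y\|^2.\tag{15}$$
Also $\|\Pi\mathcal M\|^2=q+O(\eta)$ and $\|P_\Omega\mathcal M\|^2=pq+O(\eta)$.

We first follow the algorithm for a bounded number of steps. Define
$$\mathbf K(\beta)=\begin{pmatrix}\rho(1-\beta\bar q)&\rho\beta\bar q\\\beta q&1-\beta q\end{pmatrix},\qquad\binom{a_1}{c_1}=\binom\rho1,\qquad\binom{a_{k+1}}{c_{k+1}}=\mathbf K(\beta_{k-1})\binom{a_k}{c_k},$$
and let $d_k=qa_k+\bar qc_k$. For fixed weights, take $\beta_k=1-\alpha_1$. For dynamic weights, take $\beta_0=b(1)=1-1/N$ and $\beta_k=b(a_k/c_k)$.

In both cases $0<a_k\le\rho c_k\le\rho$, so $d_k\le1-pq$. In the dynamic case, substitution gives $a_k/c_k=x_k$ and $c_{k+1}=c_k\big(1-q\beta_{k-1}(1-x_k)\big)$. Hence $c_k\to v$.

**Lemma 4.3.** *For each fixed $k\ge1$, as $\theta\to0$,*
$$\Lambda\mathcal D^{k-1}=-(a_k\Pi+c_k\Pi^\perp)\mathcal M+o(1),\quad\mathcal D_1^k=\Lambda\mathcal D^{k-1}+o(1),\quad\mathcal D_n^k=-d_k\mathcal M+o(1)\ \ (n\ge2),$$
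*and $1-\alpha_1^k=\beta_k+o(1)$. Each $\mathcal W_n^k$ has mode-$n$ rank $r_n$.*

*Proof.* The first formula is exact for $k=1$. Suppose it holds for $k$, and write
$$\mathcal Z^{k-1}=\mathcal M+\Lambda\mathcal D^{k-1}-(P_\Omega-p\Pi)\mathcal D^{k-1}.$$
By (i), up to $o(1)$ in operator norm, this equals $((1-a_k)\Pi+(1-c_k)\Pi^\perp)\mathcal M$ in the first unfolding and $(1-d_k)\mathcal M$ in the others. For $k=1$, the truncated SVDs $\mathcal W_n^0$ are within $o(1)$ of these same tensors.

We apply Lemma 3.1. Its hypothesis is clear for $n\ge2$. For $n=1$, both $\mathbf L$ and, up to $o(1)$, $\mathbf W$ are obtained from $\mathbf M_{(1)}$ by scaling columns. The factors are nonnegative, and at least $p$ on the kept columns. So (15) gives $\sigma_{r_1}(\mathbf L\mathbf W^\top)\ge p^2q\sigma^2/2-o(1)$. This proves the formulas for $\mathcal D_n^k$.

It follows that $f_1^k=\sqrt{pq}\,a_k+o(1)$ and $f_n^k=\sqrt{pq}\,d_k+o(1)$ for $n\ge2$, which gives the weights. Averaging the $\mathcal D_n^k$ with $\alpha^{k-1}$ and applying $\Lambda$ gives the first formula for $k+1$. ∎

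The threshold comes from the scalar recursion.

**Lemma 4.4.** *If $N\rho>1$, then $x_k\to x_*=(N\rho-1)/(N-1)$ and $v=0$. If $N\rho<1$, then $x_k\to0$ and $v>0$.*

*Proof.* On $[0,1]^2$, the function $\Psi$ is nondecreasing in both arguments and at most $\rho$. Since $x_0\ge x_1\ge x_2$, the sequence is nonincreasing. It also stays above every fixed point in $[0,1]$ of
$$\Psi(x,x)=\frac{N\rho x}{1+(N-1)x}.\tag{16}$$
So it converges to the largest one, which is $x_*$ or $0$. In the first case, the factors in (6) are at most $1-pq\,b(x_*)$. In the second case, $x_{k+1}\le\rho(x_k+(N-1)x_{k-1})\le N\rho\,x_{k-1}$. Then $\sum_kb(x_k)<\infty$, and $v>0$. ∎

Note that (16) does not depend on $q$. To pass from a bounded number of steps to the whole run, we need errors that are small relative to the current error. Let $m_k=\max_n\|\mathcal D_n^k\|$.

**Lemma 4.5.** *If $m_k\le\delta$ and $\eta\le\delta^2$ for a small $\delta$, then*
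$$\mathcal D_n^{k+1}=T_n\Lambda\mathcal D^k+O(\delta m_k),\qquad f_n^k=\sqrt p\,\|\Pi\mathcal D_n^k\|+O(\delta m_k).$$

*Proof.* Lemma 3.1 at $\mathcal M$ gives $\mathcal D_n^{k+1}=T_nP_\Omega^\perp\mathcal D^k+O(\delta m_k)$. By (7), $T_j^\perp\mathcal D_j^k=O(\delta m_k)$ for every mode $j$. Both formulas now follow from (ii). ∎

The linearized iteration is thus $\Lambda A_\alpha$, where $A_\alpha=\sum_n\alpha_nT_n$. It is self-adjoint and positive semidefinite for the norm $|\mathcal H|=\|\Lambda^{-1/2}\mathcal H\|$. To describe it, define
$$\mathbb V=\operatorname{ran}P_1\cap\bigcap_{n\ge2}\operatorname{ran}T_n,\qquad\mathbb W=\{\Pi\mathcal A+\Pi^\perp\mathcal C:\mathcal A,\mathcal C\in\mathbb V\}.$$
Then $\mathcal M\in\mathbb V$. By (iii), $\|\Pi\mathcal A+\Pi^\perp\mathcal C\|^2=(q\|\mathcal A\|^2+\bar q\|\mathcal C\|^2)(1+O(\eta))$. Hence every tensor has unique *coordinates* $(\mathcal A,\mathcal C,\mathcal F)$ with
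$$\mathcal H=\Pi\mathcal A+\Pi^\perp\mathcal C+\mathcal F,\qquad\mathcal A,\mathcal C\in\mathbb V,\quad\mathcal F\perp\mathbb W.$$

When $N\rho>1$, put $\beta_*=b(x_*)$. Let $\alpha^*$ have first entry $1-\beta_*$ and all other entries $\beta_*/(N-1)$. The matrix $\mathbf K(\beta_*)$ has Perron vector $(x_*,1)^\top$ and Perron eigenvalue $\lambda_*=1-q\beta_*(1-x_*)<1$.

**Lemma 4.6.** *Let $\beta=1-\alpha_1$.*

*(a) The $|\cdot|$-norm of $\Lambda A_\alpha$ is at most the Perron eigenvalue of $\mathbf K(\beta)$ plus $O(\eta)$.*

*(b) If $N\rho>1$, there is a constant $\lambda'<\lambda_*$ such that the coordinates of $\Lambda A_\alpha\mathcal H$ satisfy*
$$\binom{\mathcal A'}{\mathcal C'}=\mathbf K(\beta)\binom{\mathcal A}{\mathcal C}+O(\eta\|\mathcal H\|),\qquad|\mathcal F'|\le(\lambda'+\|\alpha-\alpha^*\|_1)\,|\mathcal F|+O(\eta\|\mathcal H\|).$$

*Proof.* Since all tails vanish, the range of $T_n-P_n$ lies in that of $P_n^\perp\prod_{m\ne n}P_m$. These are distinct joint eigenspaces of the $P_m$. Therefore all the $P_m$ and $T_n$ commute, and $T_1-P_1\preceq T_2$.

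Let $T_+$ project onto $\sum_{n\ge2}\operatorname{ran}T_n$. Then $T_+=\sum_{n\ge2}T_n\prod_{2\le m<n}T_m^\perp$, so (iii) gives $\|T_+(\Pi-q)T_+\|_2=O(\eta)$.

For $x,y\in[0,1]$, let $\ell(x,y)$ be the Perron eigenvalue of
$$\begin{pmatrix}\rho(x+yq)&\rho y\bar q\\yq&x+y\bar q\end{pmatrix}.$$
We claim that $\Lambda(x+yT_+)$ has $|\cdot|$-norm at most $\ell(x,y)+O(\eta)$. The space $\Pi\operatorname{ran}T_++\Pi^\perp\operatorname{ran}T_+$ reduces this operator. On its complement the operator is $x\Lambda$, of norm at most $x\le\ell(x,y)$. On the space itself, it acts on the two coordinates by the displayed matrix, up to $O(\eta)$. That matrix is self-adjoint for the form $q\|\mathcal A\|^2/\rho+\bar q\|\mathcal C\|^2$, which equals $|\cdot|^2$ up to a factor $1+O(\eta)$. This proves the claim. Part (a) follows from $A_\alpha\preceq(1-\beta)+\beta T_+$.

For (b), note that $T_1$ is the identity on $\mathbb W$. For $n\ge2$, (iii) shows that $T_n$ maps $\Pi\mathcal A+\Pi^\perp\mathcal C$ to $q\mathcal A+\bar q\mathcal C$, up to $O(\eta\|\mathcal H\|)$. By self-adjointness, both off-diagonal blocks of $A_\alpha$ for $\mathbb W\oplus\mathbb W^\perp$ have norm $O(\eta)$. Both spaces are invariant under $\Lambda$ and $P_1$. This gives the first formula.

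It remains to bound $A_{\alpha^*}$ on $\mathbb W^\perp$. Diagonalize the commuting projectors together. On $\operatorname{ran}P_1\cap\mathbb V^\perp$, at least one of $T_2,\dots,T_N$ vanishes in each joint eigenspace. There
$$A_{\alpha^*}\preceq(1-\beta_*)+\tfrac{N-2}{N-1}\beta_*T_+.$$
On $\operatorname{ran}P_1^\perp$ we have $A_{\alpha^*}\preceq T_+$. So we may take
$$\lambda'=\max\Big\{\ell\big(1-\beta_*,\tfrac{N-2}{N-1}\beta_*\big),\ \ell(0,1)\Big\}.$$
The first number is below $\ell(1-\beta_*,\beta_*)=\lambda_*$, by strict monotonicity of the Perron eigenvalue. The second is $1-pq$. It is below $\lambda_*$ because $\beta_*<(N-1)/N$ and $1-x_*=Np/(N-1)$. Finally, replacing $\alpha^*$ by $\alpha$ changes the operator by at most $\|\alpha-\alpha^*\|_1$. ∎

**Proof of Theorem 2.2.** In each part we choose a small $\delta$, then a large step $K$, and then a small $\theta_0$, with $\eta\le\delta^8$. Put $\mathcal H^k=\Lambda\mathcal D^{k-1}$.

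(a) Here $N\rho>1$. Let $(\mathcal A_j,\mathcal C_j,\mathcal F_j)$ be the coordinates of $\mathcal H^j$. Call step $j$ *regular* if $0<\|\mathcal C_j\|\le\delta^4$ and
$$\|\mathcal A_j-x_*\mathcal C_j\|\le\delta\|\mathcal C_j\|,\qquad|\mathcal F_j|\le\delta^2\|\mathcal C_j\|,\qquad\max_n\|\mathcal D_n^j-T_n\mathcal H^j\|\le\delta^3\|\mathcal C_j\|.\tag{17}$$
By Lemmas 4.3 and 4.4, we can make steps $K-1$ and $K$ regular. Suppose that steps $k-1$ and $k$ are regular. We show that step $k+1$ is regular too.

We first estimate the weights. Let $x=\langle\mathcal A_{k-1},\mathcal C_{k-1}\rangle/\|\mathcal C_{k-1}\|^2$, so that $|x-x_*|\le\delta$. The part of $\mathcal A_{k-1}$ orthogonal to $\mathcal C_{k-1}$ affects the relevant norms only to second order. Hence Lemma 4.5, (iii) and (17) give
$$\frac{f_1^{k-1}}{\sqrt{pq}\,\|\mathcal C_{k-1}\|}=x+O(\delta^2),\qquad\frac{f_n^{k-1}}{\sqrt{pq}\,\|\mathcal C_{k-1}\|}=qx+\bar q+O(\delta^2)\quad(n\ge2).$$
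Therefore $\alpha^{k-1}=\alpha^*+O(\delta)$, and $\beta=1-\alpha_1^{k-1}$ satisfies
$$|\beta-\beta_*|\le b'(x_*)\delta+O(\delta^2).\tag{18}$$

By (17), $\mathcal H^{k+1}=\Lambda A_{\alpha^{k-1}}\mathcal H^k+O(\delta^3\|\mathcal C_k\|)$. Lemma 4.6(b) then gives
$$\|\mathcal C_{k+1}\|=(\lambda_*+O(\delta))\|\mathcal C_k\|,\qquad|\mathcal F_{k+1}|\le(\lambda'+O(\delta))\,\delta^2\|\mathcal C_k\|.\tag{19}$$
Since $\lambda'<\lambda_*<1$, this preserves the bound on $\|\mathcal C_j\|$ and the second condition in (17). Lemma 4.5, applied with $m_k=O(\|\mathcal C_k\|)=O(\delta^4)$, gives $\mathcal D_n^{k+1}-T_n\mathcal H^{k+1}=O(\delta^4\|\mathcal C_k\|)$. This is the third condition.

For the first condition, note that $(1,-x_*)$ is a left eigenvector of $\mathbf K(\beta_*)$, with eigenvalue $\lambda_2=\rho(1-\beta_*)/\lambda_*>0$. Thus
$$(1,-x_*)\,\mathbf K(\beta)\binom{\mathcal A}{\mathcal C}=\lambda_2(\mathcal A-x_*\mathcal C)+(\beta-\beta_*)(\rho\bar q+qx_*)(\mathcal C-\mathcal A).\tag{20}$$
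With (18) and (19), this yields
$$\frac{\|\mathcal A_{k+1}-x_*\mathcal C_{k+1}\|}{\|\mathcal C_{k+1}\|}\le\chi\delta+O(\delta^2),\qquad\chi=\frac{\lambda_2+b'(x_*)(\rho\bar q+qx_*)(1-x_*)}{\lambda_*}.$$
Taking the scalars $\mathcal A=x$, $\mathcal C=1$ and $\beta=b(x)$ in (20) shows that $\chi$ is the derivative of (16) at $x_*$. So $\chi=1/(N\rho)<1$, and step $k+1$ is regular.

All later steps are therefore regular, and (19) gives linear convergence.

(b) Here $N\rho<1$. Put $\mathcal M^*=\mathcal M-v\Pi^\perp\mathcal M$ and $d=\bar qv\in(0,1)$. Let $T_*$ be the mode-1 tangent projector at $\mathcal M^*$.

The first unfolding of $\mathcal M^*$ is obtained by shrinking the missing columns of $\mathbf M_{(1)}$. So its $r_1$-th singular value is at least $\sigma\sqrt{q/2}$, and (15) also holds for its row space. Its entries obey the bound in (4). Hence $T_*$ has diagonal $O(\nu)$, and we include it in (ii).

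Let $Q=\Pi^\perp P_1$. Its range consists of errors that mode 1 cannot see: adding one to $\mathcal M$ changes no observation and does not raise the mode-1 rank. Write $\hat\beta_k=1-\alpha_1^k$ and $\mathcal G^k=Q^\perp\mathcal D_1^k$, and put
$$y_k=\|P_1\mathcal G^k\|,\qquad z_k=\|P_1^\perp\mathcal G^k\|,\qquad w_k=\sqrt q\,d\,\hat\beta_{k-1},\qquad h_k=y_k+z_k+w_k.$$
Suppose that at step $k$,
$$\|\mathcal W_1^k-\mathcal M^*\|\le\delta^2,\qquad\hat\beta_{k-1}\le\delta^2,\qquad\|\mathcal W_n^k-(1-d)\mathcal M\|\le\delta\quad(n\ge2).\tag{21}$$
Then $h_k=O(\delta^2)$ and $\mathcal Z^k=\mathcal M^*+O(\delta^2)$. By (i) and Lemma 3.1, $\mathcal W_n^{k+1}=(1-d)\mathcal M+O(\delta^2)$ for $n\ge2$. So the last condition in (21) persists.

The tensor $\mathcal W_1^k-\mathcal G^k=\mathcal M+Q\mathcal D_1^k$ has mode-1 rank $r_1$ and lies within $O(\delta^2)$ of $\mathcal M^*$. Both parts of (7) then give
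$$T_*^\perp\mathcal G^k=O(\delta\|\mathcal G^k\|).\tag{22}$$
Next, $\widehat{\mathcal M}^k=\mathcal W_1^k+\hat\beta_{k-1}\big((1-d)\mathcal M-\mathcal M^*+O(\delta)\big)$. Therefore
$$Q^\perp\mathcal D^k=\mathcal G^k-\hat\beta_{k-1}d\,\Pi\mathcal M+O(\delta h_k).$$

Now write $\mathcal Z^k=(\mathcal M+Q\mathcal D^k)+P_\Omega^\perp Q^\perp\mathcal D^k$. The first term has mode-1 rank $r_1$ and is within $O(h_k)$ of $\mathcal W_1^k$. The second term is $O(h_k)$. Apply Lemma 3.1 at the first term, replace its tangent projector by $T_*$ using (7), and use (ii) and (22). We obtain
$$\mathcal W_1^{k+1}-\mathcal W_1^k=O(h_k),\qquad\mathcal G^{k+1}=Q^\perp T_*\Lambda\big(\mathcal G^k-\hat\beta_{k-1}d\,\Pi\mathcal M\big)+O(\delta h_k).\tag{23}$$

We read off three bounds.

- Both $P_1\mathcal G^k$ and $\Pi\mathcal M$ lie in the range of $\Pi P_1$, where $Q^\perp T_*\Lambda$ acts as multiplication by $\rho$.
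- On the range of $P_1^\perp$, this operator has norm at most $\|\Lambda P_1^\perp T_*\|_2\le\sqrt{1-pq/2}$, by (15).
- By (ii) and (22), $f_1^k=\|P_\Omega\mathcal G^k\|\le(\sqrt p+O(\delta))(y_k+z_k)$. Also $f_n^k=\sqrt{pq}\,d+O(\delta)$ for $n\ge2$, and $\hat\beta_k\le\sum_{n\ge2}f_1^k/f_n^k$.

Together they give
$$\begin{pmatrix}y_{k+1}\\w_{k+1}\\z_{k+1}\end{pmatrix}\le\left[\begin{pmatrix}\rho&\rho&0\\N-1&0&N-1\\0&0&\sqrt{1-pq/2}\end{pmatrix}+O(\delta)\right]\begin{pmatrix}y_k\\w_k\\z_k\end{pmatrix}.$$
The upper block has characteristic equation $z^2=\rho z+\rho(N-1)$. Since $N\rho<1$, the spectral radius is below one. Hence $h_k\le C\lambda^{k-K}h_K$, provided (21) holds at steps $K,\dots,k-1$.

By Lemmas 4.3 and 4.4, we can make $h_K$ and all the left sides of (21) at most $\delta^3$ at step $K$. Summing the first bound in (23) shows that $\|\mathcal W_1^k-\mathcal M^*\|$ stays $O(\delta^3)$, as does $\hat\beta_{k-1}$. So (21) holds at all later steps.

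Consequently $\hat\beta_k\to0$, and $\mathcal W_1^k$ and $\widehat{\mathcal M}^k$ converge to a common limit within $\delta$ of $\mathcal M^*$. Since $\mathcal G^k\to0$, this limit equals $\mathcal M$ on the kept fibers.

(c) The matrix $\mathbf K(1-\alpha_1)$ is positive with row sums $\rho$ and $1$. Its Perron eigenvalue $\lambda_0$ is therefore below one, and $a_k,c_k\to0$. By Lemma 4.3, we can make $m_{K-1}\le\delta^2$. While $m_{k-1}\le\delta$, Lemmas 4.5 and 4.6(a) give
$$|\mathcal H^{k+1}|\le(\lambda_0+C\eta)|\mathcal H^k|+C\delta m_{k-1},\qquad m_k\le|\mathcal H^k|+C\delta m_{k-1}.$$
The comparison principle keeps $m_k\le\delta$ and gives linear convergence. ∎

**Proof of Proposition 3.2.** A fiber other than a discarded mode-1 fiber is empty with probability at most $(1-pq)^{\min_nI_n}$. For small $\theta$, a union bound shows that none is empty, except with probability $1/J$.

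In the setting of Theorem 2.1, the scheme puts all the weight on one mode, so Lemma 4.2 applies with $h_k=\|\mathcal D^k\|$. The chosen fit is no larger than that of a mode $m\in\Gamma$. Hence
$$h_{k+1}\le(1+C\epsilon)\|\mathcal D_m^{k+1}\|+C\zeta\le(\rho+C\epsilon)h_k+C\zeta,$$
which gives the required bound.

In the setting of Theorem 2.2, the proof of Lemma 4.3 applies with $a_{k+1}=\rho a_k$ and $c_{k+1}=d_k$. Indeed $a_k<d_k$, so mode 1 is chosen on the kept fibers. These sequences tend to zero, so we can make $m_K\le\delta^2$.

At every step, $\mathcal D^k=\Pi\mathcal D_n^k+\Pi^\perp\mathcal D_j^k$ for some $j\ge2$ and some $n$ with $f_n^k\le f_j^k$. Lemma 4.5 remains valid, because $(P_\Omega-p\Pi)\mathcal D^k=(P_\Omega-p\Pi)\mathcal D_n^k$. Its second formula gives $\|\mathcal D^k\|\le\|\mathcal D_j^k\|+C\delta m_k$. By (iii), $\|T_j\Lambda\|_2^2\le1-pq/2$ for $j\ge2$. Hence
$$\|\mathcal D^{k+1}\|\le\sqrt{1-pq/2}\,\|\mathcal D^k\|+C\delta m_k,\qquad m_{k+1}\le\|\mathcal D^k\|+C\delta m_k.$$
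The comparison principle completes the proof. ∎

## 5. Discussions

One mechanism produces both transitions. The modes that can fit the data shrink their error by the factor $1-p$, and the remaining modes feed back $\kappa/s$ times that error. The weights concentrate when $(1-p)(1+\kappa/s)<1$ and do not when this product exceeds one. In Theorem 2.1 the concentration removes a bias. In Theorem 2.2, where in effect $s=1$ and $\kappa=N-1$, it silences the only modes that can fill the missing fibers. The two cautions given in [1], about few samples and about missing fibers, thus apply in opposite ranges of $p$ in our setting.

Our results assume bounded fixed ranks, a constant sample ratio, large dimensions and a spectral start. Theorem 2.1 also assumes small tails. We have not treated the critical values of $p$ or the rank-adjusting schemes of [1], and we have not tested numerically how large the dimensions must be. When samples are so scarce that no single unfolding determines the tensor, the fits no longer measure the true errors. Whether the entrywise scheme remains useful there is open.
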